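# An Inverse-Square Law for Cost Matrices Generated as Uniform Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling heuristics are commonly compared on random cost matrices. To avoid bias, Canon, El Sayah and Héam draw the row and column sums uniformly, and then a uniform contingency table with these sums. We ask how dispersed the resulting costs are. Although the sums have exponential tails, the costs follow a power law. Consider unconstrained $n\times m$ matrices with mean cost at least one, and let $\min(n,m)\to\infty$. In probability, the proportion of costs above $t$ times the mean is asymptotic to $1/t^2$ for $1\ll t\ll\min(n,m)$, and the coefficient of variation is asymptotic to $\sqrt{2\ln\min(n,m)}$. If the sums are kept within a factor $1/\lambda$ of their mean, with $\lambda\to0$, the same results hold with $\min(n,m,e^{1/\lambda})$ in place of $\min(n,m)$.

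## 1 Introduction

An instance of a scheduling problem on unrelated machines is an $n\times m$ matrix $M$, whose entry $M(i,j)$ is the time that machine $j$ needs for task $i$. The conclusions of a simulation depend on how these matrices are drawn. A basic measure of an instance is its coefficient of variation (CV), the standard deviation of the costs divided by their mean.

Canon, El Sayah and Héam [1] observed that the earlier shuffling method [2] has an unknown distribution and inflates the CV. They replaced it with a two-step generator. For a total cost $N$ and parameters $\lambda_r,\lambda_c\in[0,1]$, its target distribution is as follows [1, Sections 3, 4 and 6.1].

1. The vector $\bar\mu\in\mathbb N^n$ of row sums is uniform among vectors of sum $N$ with entries between $\lfloor\lambda_rN/n\rfloor$ and $\lceil N/(\lambda_rn)\rceil$. The vector $\bar\nu\in\mathbb N^m$ of column sums is drawn likewise, using $m$ and $\lambda_c$. We set $1/0=\infty$, so a zero parameter imposes no constraint.
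2. The matrix $M$ is uniform among nonnegative integer matrices with these sums.

Does this generator keep the CV bounded on large instances? One might expect so. Without constraints the sums are nearly exponential, and the proportional matrix $(\bar\mu(i)\bar\nu(j)/N)$ has a CV close to $\sqrt3$. We show that the answer is no, and we determine the rate of divergence and its cause.

Let $\rho=N/(nm)$ be the mean cost and $\pi(t)$ the proportion of costs larger than $t\rho$. Number the rows and the columns by nonincreasing sums. The answer depends on a single parameter,
$$L=\min(\ln n,\ \ln m,\ 1/\lambda_r,\ 1/\lambda_c).$$

**Theorem 1.** *Consider any sequence of parameters with $N\ge nm$ and $L\to\infty$.*

1. *$\mathrm{CV}^2/(2L)\to1$ in probability.*
2. *If $t\to\infty$ and $te^{-L}\to0$, then $t^2\pi(t)\to1$ in probability. If $te^{-L}\to\infty$, then $t^2\pi(t)\to0$ in probability.*
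3. *If $i,j\to\infty$ and $\tau=i/n+j/m$ satisfies $\tau\to0$ and $\tau e^L\to\infty$, then*
$$\frac{im+jn}{N}\,M(i,j)$$
*converges in distribution to an exponential variable of mean one.*

No relation between $n$ and $m$ is assumed, and $\rho$ may be fixed or grow at any rate. The third statement explains the other two. Large costs gather where the longest tasks meet the slowest machines. This corner is self-similar over about $L$ scales, and each scale adds about $2$ to $\mathrm{CV}^2$. The optional upper bounds on individual costs offered in [1] are not considered here.

Section 3 describes the sums, and Section 4 gives estimates for tables with fixed sums. Section 5, the core of the article, identifies the scaling limit of the corner. Theorem 1 is proved in Section 6.

## 2 Related Work

Earlier generators combine independent random factors or perturb a proportional matrix [2, 3]. The measures of the generator of [1] were studied there by simulation. We study its target distribution, so our results do not depend on the sampler. An exact sampler with polynomial expected time has recently been announced [4].

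Barvinok [5] showed that a uniform table is approximated on large sets of cells by a *typical table*, with entries $1/(e^{u_i+v_j}-1)$. He also noticed that one heavy row and one heavy column may share a very large entry. Chatterjee, Diaconis and Sly [6] obtained exponential limits for the entries of doubly stochastic matrices. Dittmer, Lyu and Pak [7] proved a phase transition for sums taking two values, and Zhang and Garlaschelli [8] studied a related condensation in weighted networks.

The closest general theory is that of Lyu and Mukherjee [9]. They obtain entry distributions and scaling limits for *tame* sums, for which the typical table is bounded above and away from zero. The present sums are not tame, since the largest is about $L$ times the mean. Moreover, almost all the variance comes from a corner holding a vanishing fraction of the cells and of the total cost, which a global scaling limit does not see. We know of no earlier result on the tail or the CV of these matrices.

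We use log-concavity results from [10, 11, 12, 13]. Lemmas 6 and 7 are auxiliary forms of the geometric approximation of [5, 7, 9] that allow unbounded means. Their proof uses switchings, as in McKay [14], and was suggested by Lauritzen's description of exchangeable binary arrays [15]. Rescaling and then classifying the possible limits is a method from partial differential equations [16]. In particular, the use of a monotone functional in Lemma 12 follows the pattern of Giga and Kohn [17].

## 3 Regularity of the Contingency Vectors

This section isolates the properties of the first step that we need. Limits refer to a sequence of instances whose index is omitted. For $x,y\in(0,1]$, let
$$r(x)=\frac{\bar\mu(\lceil xn\rceil)}{m\rho},\qquad c(y)=\frac{\bar\nu(\lceil ym\rceil)}{n\rho}.$$
Both functions are nonincreasing and have integral one.

**Definition 2.** A deterministic sequence of pairs $(\bar\mu,\bar\nu)$ with $N\ge nm$ is *regular with cutoff $\delta$* if $1/\min(n,m)\le\delta\to0$ and the following conditions hold for some constant $K$.

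- **(R1)** $r(x)-r(x')\le K(1+\ln(x'/x))$ for $0<x\le x'\le1$, and likewise for $c$.
- **(R2)** $r(x)-r(x')-\ln(x'/x)\to0$ whenever $x\le x'\le1$, $x'/x$ is bounded and $x/\delta\to\infty$, and likewise for $c$.
- **(R3)** In each instance, either $r(0^+)-r(x)\le Kx/\delta$ for all $x\le\delta$, or the same holds for $c$.

**Lemma 3.** *Under the assumptions of Theorem 1, let $\eta>0$. For all but finitely many instances, there are sets of pairs $(\bar\mu,\bar\nu)$ of probability at least $1-\eta$ such that every sequence chosen from these sets is regular with cutoff $\delta=e^{-L}$.*

*Proof.* We treat the rows, the columns being symmetric. Write $s=N/n\ge m$ and $\lambda=\lambda_r$, so that $\lambda\to0$. Let $\alpha,\beta$ be the bounds on the row sums, and let $\Lambda=(\beta+1-\alpha)/s=1/\lambda+O(1)$. For $\theta>0$, put $\varepsilon=e^{-\theta\Lambda}$ and
$$q(u)=\alpha-\frac s\theta\ln\bigl(\varepsilon+(1-\varepsilon)u\bigr).$$
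When $\lambda=0$, this means $\Lambda=\infty$ and $\varepsilon=0$.

If $U$ is uniform on $(0,1)$, then $\lfloor q(U)\rfloor$ takes each integer value $a\in[\alpha,\beta]$ with probability proportional to $e^{-\theta a/s}$. For $\theta\in[1/2,2]$,
$$\frac{\mathbb E q(U)}s=\frac\alpha s+\frac1\theta-\frac{\Lambda}{e^{\theta\Lambda}-1}=\frac1\theta+O(\lambda).$$
We can therefore choose $\theta=1+O(\lambda+1/s)$ with $\mathbb E\lfloor q(U)\rfloor=s$. Then $\ln(1/\varepsilon)=(1+O(1/s))/\lambda+O(1)$. Since $L\le s$, we have $\varepsilon=O(\delta)$, and $\varepsilon\asymp\delta$ when $L=1/\lambda$.

Take independent uniform variables $U_1,\dots,U_n$ and set $S_d=\sum_{i\le d}\lfloor q(U_i)\rfloor$. Given $S_n=N$, the vector $(\lfloor q(U_i)\rfloor)$ has the law of the unsorted row sums. Each $S_d$ is log-concave, with variance $d\sigma^2$, say. We have
$$\max_a\mathbb P(S_d=a)\le\frac2{\sqrt{1+4d\sigma^2}},\qquad
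\mathbb P(S_n=N)\ge e^{-\mathrm{Ent}(S_n)}\ge\frac1{\sqrt{2\pi e(n\sigma^2+1/12)}},$$
where Ent is the Shannon entropy. The outer bounds are [13, Theorem 1.1 and Proposition 3.1]. The middle one is Jensen's inequality, as $\mathbb ES_n=N$. Thus, for events that involve at most $\lceil n/2\rceil$ of the $U_i$, conditioning increases probabilities by at most a constant factor.

For $d$ independent uniform variables, apply Chebyshev's inequality at the points $u=a^4/d\le1$, $a=1,2,\dots$, and interpolate by monotonicity. With probability $1-O(K^{-2})$, the number of variables below $u$ is $du+O(K(1+du)^{3/4})$ for all $u$. Apply this, and a union bound for the minimum, to each half of the conditioned sample. For a large enough $K=K(\eta)$, with probability at least $1-\eta/2$ its order statistics satisfy
$$nU_{(1)}\ge1/K,\qquad|nU_{(i)}-i|\le Ki^{3/4}\quad(1\le i\le n).$$
In particular $U_{(i)}\asymp i/n$. Conditions (R1) and (R2) now follow from
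$$r(x)-r(x')=\frac1\theta\ln\frac{\varepsilon+(1-\varepsilon)U_{(\lceil x'n\rceil)}}{\varepsilon+(1-\varepsilon)U_{(\lceil xn\rceil)}}+O(1/s).$$

The function $r$ is constant on $(0,1/n]$, which gives (R3) if $L=\ln n$. If $L=1/\lambda$, we use $\beta-\lfloor q(u)\rfloor\le su/(\theta\varepsilon)$ to get $r(0^+)-r(x)=O(x/\delta)$ for $x>1/n$. In the two remaining cases the columns satisfy (R3). ∎

## 4 Uniform Tables with Fixed Sums

In this section $\bar\mu$ and $\bar\nu$ are arbitrary nonincreasing vectors with equal sums, and $M$ is uniform. For a cell $\xi=(i,j)$, let $z(\xi)=\mathbb EM(\xi)$ and $p_\xi(\ell)=\mathbb P(M(\xi)\ge\ell)$.

A *switch* moves $\ell$ units from each cell of one diagonal of a $2\times2$ submatrix to the cells of the other diagonal. It preserves the sums and is reversible. Hence, for $i\ne i'$ and $j\ne j'$,
$$\mathbb P\bigl(M(i,j)\ge\ell,\ M(i',j')\ge\ell\bigr)=\mathbb P\bigl(M(i,j')\ge\ell,\ M(i',j)\ge\ell\bigr).\tag{1}$$

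### 4.1 Moments and Comparison of Rows

**Lemma 4.** *We have $p_\xi(a+b)\le p_\xi(a)p_\xi(b)$. Consequently,*
$$\mathbb E\binom{M(\xi)}d\le z(\xi)^d\qquad\text{and}\qquad z(\xi)\,\mathbb P(M(\xi)<\ell)\le\ell.$$

*Proof.* The coefficients of $\prod_{i,j}\sum_{a=0}^Nx_i^ay_j^{N-a}$ count the tables with given sums and entries at most $N$. This polynomial is denormalized Lorentzian [11, Section 4.3]. Its coefficients are therefore log-concave along every line on which one exponent increases and another decreases by one [10, Proposition 4.4].

Now $p_\xi(\ell)$ is proportional to the number of tables with $\bar\mu(i)$ and $\bar\nu(j)$ both reduced by $\ell$. So $p_\xi$ is log-concave and nonincreasing with $p_\xi(0)=1$, which gives the first claim. The others follow from
$$\mathbb E\binom{M(\xi)}d=\sum_{a_1,\dots,a_d\ge1}p_\xi(a_1+\dots+a_d),\qquad z(\xi)\le\ell+\sum_{a\ge1}p_\xi(\ell+a)\le\ell+p_\xi(\ell)z(\xi).\qquad∎$$

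The second part of the next lemma will show that columns with small costs absorb little of the difference between two row sums.

**Lemma 5.** *Let $i<i'$, and let $\mathcal F$ be generated by the other rows.*

1. *Given $\mathcal F$, $M(i,j)$ stochastically dominates $M(i',j)$ for every $j$.*
2. *Let $J$ and $J'\neq\emptyset$ be disjoint sets of columns, and let $Y$ be the average of $M(i',j')$ over $j'\in J'$. Then*
$$\mathbb EY\cdot\sum_{j\in J}\bigl(z(i,j)-z(i',j)\bigr)\le\sum_{j\in J}\mathbb EM(i,j)^2+\bigl(\bar\mu(i)-\bar\mu(i')\bigr)\sqrt{\operatorname{Var}Y}.$$

*The same holds with rows and columns exchanged.*

*Proof.* We first work conditionally on $\mathcal F$, which fixes $s_j=M(i,j)+M(i',j)$. Row $i$ has the law of independent uniform variables on the sets $\{0,\dots,s_j\}$, conditioned to have sum $\bar\mu(i)$. Row $i'$ has the same description with sum $\bar\mu(i')$. By Efron's theorem [12], independent log-concave variables conditioned on their sum are stochastically nondecreasing in that sum. This proves the first claim.

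Let $j\ne j'$. The same theorem, applied to the rest of row $i$, shows that $\mathbb P(M(i',j')<\ell\mid M(i,j)=a)$ is nonincreasing in $a$. Together with (1), this gives
$$\begin{aligned}\mathbb P(M(i,j)\ge\ell)-\mathbb P(M(i',j)\ge\ell)&\le\mathbb P\bigl(M(i,j)\ge\ell,\ M(i',j')<\ell\bigr)\\&\le\mathbb P(M(i,j)\ge\ell)\,\mathbb P(M(i',j')<\ell).\end{aligned}$$
Apply Lemma 4 to the two-row table and sum over $\ell\ge1$. With $D_j=\mathbb E[M(i,j)-M(i',j)\mid\mathcal F]$, we obtain
$$D_j\,\mathbb E[M(i',j')\mid\mathcal F]\le\mathbb E[M(i,j)^2\mid\mathcal F].$$

We now remove the conditioning. The variable $D=\sum_{j\in J}D_j$ satisfies $\mathbb E[DY]\le\sum_{j\in J}\mathbb EM(i,j)^2$. By the first claim, $0\le D\le\bar\mu(i)-\bar\mu(i')$. It remains to write $\mathbb ED\,\mathbb EY=\mathbb E[DY]+\mathbb E[D(\mathbb EY-Y)]$. ∎

### 4.2 Limit Laws of the Costs

**Lemma 6.** *Let $k\ge1$, let $\xi,\xi'$ be cells whose indices all exceed $k$, and let $\ell,\ell'\in\mathbb N$. Let $\mathcal A$ be the event $\{M(\xi)\ge\ell,\ M(\xi')\ge\ell'\}$ if $\xi\ne\xi'$, and $\{M(\xi)\ge\ell+\ell'\}$ if $\xi=\xi'$. Then, with an absolute implied constant,*
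$$\mathbb P(\mathcal A)=p_\xi(\ell)p_{\xi'}(\ell')+O(k^{-1/6}).$$

*Proof.* Write $\xi=(i,j)$ and $\varepsilon=k^{-1/3}$. Let $\chi(a,b)$ be the indicator of $M(a,b)\ge\ell$, and set
$$U=\frac1{k^2}\sum_{a,b\le k}\chi(a,b),\qquad V=\frac1{k^2}\sum_{a,b\le k}\chi(a,j)\chi(i,b),\qquad Q=\frac V{U+\varepsilon},\qquad\psi=\frac\varepsilon{U+\varepsilon}.$$
Define $\psi_{ab}$ like $\psi$, but omit row $a$ and column $b$ from the sum in $U$. Then $0\le\psi_{ab}-\psi\le2\varepsilon^2$. By Lemma 5, used for rows $a,i$ and then for columns $b,j$,
$$\mathbb E[\chi(i,j)\psi_{ab}]\le\mathbb E[\chi(a,j)\psi_{ab}]\le\mathbb E[\chi(a,b)\psi_{ab}].$$
Averaging over $a,b$ gives
$$\mathbb E[\chi(\xi)\psi]\le\mathbb E[U\psi]+2\varepsilon^2\le3\varepsilon.\tag{2}$$

Let $M^{ab}$ result from the switch that removes $\ell$ from the cells $\xi$ and $(a,b)$. For every function $\Phi$ of the table,
$$\mathbb E[V\Phi(M)]=\frac1{k^2}\sum_{a,b\le k}\mathbb E\bigl[\chi(\xi)\chi(a,b)\Phi(M^{ab})\bigr].$$
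This switch changes $U$ by at most $k^{-2}$ and $V$ by at most $2/k$. Take $\Phi=\mathbf 1_{M(\xi')\ge\ell'}/(U+\varepsilon)$. Using (2), we get
$$\mathbb E[Q\,\mathbf 1_{M(\xi')\ge\ell'}]=\mathbb E[\mathbf 1_{\mathcal A}(1-\psi)]+O(\varepsilon)=\mathbb P(\mathcal A)+O(\varepsilon).\tag{3}$$
Two special cases of (3) are $\mathbb EQ=p_\xi(\ell)+O(\varepsilon)$ and $\mathbb E[Q\chi(\xi)]=p_\xi(2\ell)+O(\varepsilon)$.

Next take $\Phi=V/(U+\varepsilon)^2$, which the switch changes by $O(\varepsilon)$. By Lemma 4,
$$\mathbb EQ^2\le\mathbb E[Q\chi(\xi)]+O(\varepsilon)\le p_\xi(\ell)^2+O(\varepsilon).$$
Hence $\mathbb E|Q-p_\xi(\ell)|=O(\sqrt\varepsilon)$, and (3) gives the result. ∎

For $h\in(0,1]$ and a *rate* $\gamma\in(0,\infty]$, let $\mathcal L_h(\gamma)$ be the geometric law on $h\mathbb N$ that gives mass $e^{-\gamma ha}$ to $[ha,\infty)$ for integers $a\ge1$. Let $\mathcal L_0(\gamma)$ be the exponential law of rate $\gamma$. Their means are
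$$\varphi_h(\gamma)=\frac h{e^{h\gamma}-1},\qquad\varphi_0(\gamma)=\frac1\gamma.$$
For $h>0$ we have $|\varphi_h'(\gamma)|=h^2/(4\sinh^2(h\gamma/2))$. Thus
$$|\varphi_h'|=\varphi_h(\varphi_h+h)\le\gamma^{-2},\quad\text{with equality if }h=0.\tag{4}$$

**Lemma 7.** *Consider a sequence of uniform tables, scales $\tilde h\in(0,1]$ tending to $h$, and cells whose two indices tend to infinity. If $\tilde hz(\xi)\to\varphi_h(\gamma_\xi)$ with $\gamma_\xi\in(0,\infty]$, then $\tilde hM(\xi)$ converges to $\mathcal L_h(\gamma_\xi)$ in law and with all moments. Two distinct such cells are asymptotically independent. If four such cells form a rectangle, then*
$$\gamma_{(i,j)}+\gamma_{(i',j')}=\gamma_{(i,j')}+\gamma_{(i',j)}.\tag{5}$$

*Proof.* By Lemma 4, each moment of $\tilde hM(\xi)$ is bounded. By Lemma 6 with $\xi=\xi'$, any limit law has a multiplicative tail function, so it is some $\mathcal L_h(\gamma)$. Its mean forces $\gamma=\gamma_\xi$. Lemma 6 with $\xi\ne\xi'$ gives independence. For (5), pass to the limit in (1), with $\ell=1$ if $h>0$ and $\ell=\lceil1/\tilde h\rceil$ if $h=0$. ∎

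## 5 Convergence of the Rescaled Matrices

We now fix a regular sequence with cutoff $\delta$. Constants $C$ may depend on this sequence. For a scale $\tau\in(0,1]$, define
$$X^\tau(x,y)=\frac\tau\rho\,M(\lceil\tau xn\rceil,\lceil\tau ym\rceil),\qquad Z^\tau=\mathbb EX^\tau,$$
on $(0,1/\tau]^2$, and extend both by zero to $(0,\infty)^2$. Writing $Z=Z^1$, we have $Z^\tau(x,y)=\tau Z(\tau x,\tau y)$ and $\int Z^\tau(x,y)\,dy=r(\tau x)$. By Lemma 5, $Z^\tau$ is nonincreasing in each variable.

**Theorem 8.** *Along a regular sequence, if $\tau\to0$ and $\tau/\delta\to\infty$, then $Z^\tau(x,y)\to1/(x+y)$ locally uniformly on $(0,\infty)^2$.*

The proof rests on four lemmas. Lemma 9 gives compactness, Lemma 10 derives equations for the limits, and Lemmas 11 and 12 solve these equations.

### 5.1 Upper Bounds

Let
$$\Gamma(x,y)=\frac{1+|\ln(x/y)|}{\max(x,y)}.$$
This function is homogeneous of degree $-1$, and $\int_0^\infty\Gamma(x,y)^2dy=C/x$.

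**Lemma 9.** *For every $\tau$, $Z^\tau\le C\Gamma$. Moreover, $Z^\delta(x,y)\le C\min(x,y)^{-1/2}$ on $(0,1]^2$.*

*Proof.* Let $A(x,y)$ be the average of $Z$ on $(0,x]\times(0,y]$. It is nonincreasing in each variable, and $Z\le A$. For $x\le x'$, monotonicity of $Z$ gives
$$A(x,y)-A(x',y)\le\frac1y\int_0^1\bigl(r(tx)-r(tx')\bigr)dt\le\frac{K(1+\ln(x'/x))}y.\tag{6}$$
The symmetric inequality holds for columns. Thus $A(x/2,x/2)\le A(x,x)+C/x$. Since $A(1,1)=1$, iteration gives $A(x,x)\le C/x$. One more use of (6), or of its column version, gives $A\le C\Gamma$. Homogeneity then proves the first claim.

Suppose that $r$ satisfies (R3), the other case being symmetric, and put $B(y)=A(0^+,y)$. The first inequality in (6) gives $B(y)\le A(x,y)+Kx/(\delta y)$ for $x\le\delta$. In particular $B(\delta)\le C/\delta$. For $y\le\delta$, take $x=\sqrt{\delta y}$ and use $A(x,y)\le A(x,2y)+C/x$ to obtain
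$$B(y)\le B(2y)+C/\sqrt{\delta y}.$$
Iterating until the argument exceeds $\delta$ gives $B(y)\le C/\sqrt{\delta y}$. Since $Z(\cdot,y)\le B(y)$, the second claim follows. ∎

### 5.2 Limit Equations

We consider two situations. In the *global case*, $\tau=1$ and $I=(0,1)$. In the *local case*, $\tau\to0$, $\tau/\delta\to\infty$, $I=(0,\infty)$, and we assume that for some $\eta>0$,
$$\liminf Z^\tau(x,x)\ge\eta/x\quad\text{for every fixed }x>1.\tag{7}$$
Assumption (7) will be verified at the end of the section.

**Lemma 10.** *In both cases, along a subsequence, $\tau/\rho$ tends to some $h$ and $Z^\tau$ converges locally uniformly on $I^2$ to*
$$w(x,y)=\varphi_h\bigl(u(x)+v(y)\bigr),$$
*where $u,v:I\to(0,\infty)$ are increasing bijections. Their inverses $G,F$ have bounded continuous derivatives, and*
$$\frac{G'(a)}{G(a)}=\int_0^\infty|\varphi_h'(a+b)|F'(b)\,db,\qquad\frac{F'(b)}{F(b)}=\int_0^\infty|\varphi_h'(a+b)|G'(a)\,da.\tag{8}$$

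*Proof.* **Step 1: form of the limit.** By Lemma 9, we may assume that $\tau/\rho\to h$ and that $Z^\tau$ converges at all rational points of $I^2$. Lemma 7 applies at these points, since $\tau\min(n,m)\to\infty$.

All the limits are positive. In the local case this follows from (7) and monotonicity. In the global case, (R2) gives $\liminf r(x)\ge\ln(1/x)>0$. By monotonicity and dominated convergence, each rational row then contains a rational point of finite rate. So does each rational column, and (5) makes all the rates finite.

By (5), the rates have the form $u(x)+v(y)$, with $u,v$ nondecreasing. Extend $u,v$ monotonically to $I$ and define $w$ as in the statement. For rational $x$, monotonicity gives $Z^\tau(x,\cdot)\to w(x,\cdot)$ almost everywhere.

**Step 2: differences of row sums.** We claim that, for rational $x<x'$ in $I$,
$$\int_I\bigl(w(x,y)-w(x',y)\bigr)dy=\ln(x'/x).\tag{9}$$
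The same integral for $Z^\tau$ equals $r(\tau x)-r(\tau x')$, which tends to $\ln(x'/x)$ by (R2). Dominated convergence applies on bounded intervals. It remains to control large $y$ in the local case.

Fix $T\ge2$. Apply Lemma 5 to the rows $\lceil\tau xn\rceil$ and $\lceil\tau x'n\rceil$, with
$$J=\{j:T\tau m\le j\le m\},\qquad J'=\{j:\tau m/2<j\le\tau m\}.$$
We have $\mathbb E[\tau Y/\rho]\ge Z^\tau(x',1)\to w(x',1)>0$. The variable $\tau Y/\rho$ is an average of $|J'|\to\infty$ terms with bounded moments. Their covariances tend to zero uniformly, as one sees by applying Lemma 7 to subsequences of maximizing pairs. Hence $\operatorname{Var}(\tau Y/\rho)\to0$.

Multiply the inequality of Lemma 5 by $\tau/(m\rho^2)$ and use $\mathbb EM(\xi)^2\le2z(\xi)^2+z(\xi)$. This gives
$$Z^\tau(x',1)\int_T^\infty\bigl(Z^\tau(x,y)-Z^\tau(x',y)\bigr)dy\le C\int_{T-1}^\infty\Gamma(x,y)^2dy+\tau\,r(\tau x)+o(1).$$
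By (R1), $\tau r(\tau x)\to0$. Taking the upper limit and then letting $T\to\infty$ proves (9). Columns are treated in the same way.

**Step 3: regularity and endpoints.** A jump of $u$ would contradict (9) as $x,x'$ approach it from both sides. An interval on which $u$ is constant would also contradict (9). Thus $u$ and $v$ are continuous and strictly increasing. By monotonicity, $Z^\tau\to w$ locally uniformly, and so $w\le C\Gamma$.

Set $\Psi(a)=\int_I|\varphi_h'(a+v(y))|\,dy$. Since $h=0$ in the local case, (4) gives in both cases
$$\Psi(u(x))=\int_Iw(x,y)\bigl(w(x,y)+h\bigr)dy\le C/x.$$
In particular, $\Psi$ is finite and continuous on $u(I)$. Equation (9) extends to all $x<x'$ in $I$, and reads
$$\ln(x'/x)=\int_{u(x)}^{u(x')}\Psi(a)\,da.\tag{10}$$

As $u+v>0$, the limits $u(0^+)$ and $v(0^+)$ are finite and have a nonnegative sum. If this sum were positive, then for fixed $x'$ the ratio $\varphi_h'(u(0^+)+v(y))/\varphi_h'(u(x')+v(y))$ would be bounded in $y$. Then $\Psi(u(0^+))$ would be finite, contradicting (10) as $x\to0$. After shifting $u$ and $v$ by opposite constants, we thus have $u(0^+)=v(0^+)=0$.

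At the right end of $I$, $u$ tends to infinity. In the local case this follows from $w\le C\Gamma$. In the global case $\iint w=1$ by dominated convergence, so (9) gives $\int w(x,y)\,dy=\ln(1/x)$, which vanishes as $x\to1$. The same holds for $v$.

Finally, (10) gives $G'=G\Psi\le C$, and similarly for $F$. The substitutions $y=F(b)$ and $x=G(a)$ yield (8). ∎

### 5.3 Uniqueness of the Local Limit

We pass to logarithmic coordinates:
$$g(s)=e^sG(e^{-s}),\qquad f(s)=e^sF(e^{-s}),\qquad g_1=g-g',\qquad f_1=f-f'.$$
Then $g_1(s)=G'(e^{-s})$ and $f_1(s)=F'(e^{-s})$. By Lemma 10, these four functions are positive and bounded on $\mathbb R$. Consider the probability densities
$$\kappa(s)=\frac{e^{-s}}{(1+e^{-s})^2},\qquad\omega(s)=\kappa(s)-\kappa'(s)=\frac{2e^{-s}}{(1+e^{-s})^3}.$$
The function $\kappa$ is even, so $\omega(s)+\omega(-s)=2\kappa(s)$. Also $\kappa*f_1=\omega*f$ and $\kappa*g_1=\omega*g$. For $a=e^{-s}$ and $b=e^{-t}$ we have $ab/(a+b)^2=\kappa(s-t)$. Therefore (4) and (8) give
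$$0<g_1\le g\cdot(\omega*f),\qquad0<f_1\le f\cdot(\omega*g),\tag{11}$$
with equality on the right when $h=0$.

**Lemma 11.** *Positive bounded $C^1$ functions $f,g$ satisfying (11) are bounded away from zero on $[0,\infty)$.*

*Proof.* By (11), $1-\omega*f\le g'/g\le1$, and symmetrically for $f$. In particular $\ln g$ is Lipschitz. Suppose $g(s_k)\to0$. Then $g(s_k+\cdot)\to0$ locally uniformly, and so does $(\omega*g)(s_k+\cdot)$.

Fix $t\in\mathbb R$ and $T>0$. For large $k$ we have $f'/f\ge1/2$ on $[s_k+t,s_k+t+T]$, whence $f(s_k+t)\le Ce^{-T/2}$. Since $T$ is arbitrary, $f(s_k+\cdot)\to0$ pointwise. Thus $(\omega*f)(s_k)\to0$, and $g'(s_k)>0$ for large $k$.

Consequently, there is $\eta>0$ such that $g'>0$ wherever $g\le\eta$. This gives $g\ge\min(g(0),\eta)$ on $[0,\infty)$. The argument for $f$ is the same. ∎

**Lemma 12.** *Let $f,g$ be positive $C^1$ functions on $\mathbb R$, bounded above and away from zero, such that*
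$$g'=g\,(1-\omega*f),\qquad f'=f\,(1-\omega*g).$$
*Then $f=g=1$.*

*Proof.* The equations say that $g_1/g=\omega*f=\kappa*f_1$ and $f_1/f=\omega*g=\kappa*g_1$. So $g_1$ and $f_1$ are also bounded above and away from zero. Define
$$D(s)=\int\kappa(s-t)\,g_1(s)f_1(t)\left(\frac{g(s)}{g_1(s)}-\frac{f(t)}{f_1(t)}\right)^2dt\ \ge0.$$
If $D$ vanishes identically, then $g_1/g$ and $f_1/f$ are constant. Then $g$ and $f$ are bounded exponentials, hence constants, and the equations give $f=g=1$.

We now show that $D$ has a bounded primitive. Expanding the square gives
$$D=g+g_1\cdot\bigl(\kappa*(f^2/f_1)\bigr)-2g\cdot(\kappa*f).$$
Let
$$H(s,t)=\kappa(s-t)\,g_1(s)\frac{f(t)^2}{f_1(t)}-\omega(t-s)\,g(s)f(t).$$
Using $\omega(t-s)=2\kappa(s-t)-\omega(s-t)$ for the first integral, we find
$$\int H(s,t)\,dt=(D-g+g_1)(s)=D(s)-g'(s),\qquad\int H(t,s)\,dt=(f-f_1)(s)=f'(s).$$
Since $|H(s,t)|\le Ce^{-|s-t|}$, the function
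$$W(\sigma)=g(\sigma)+f(\sigma)+\iint_{s<\sigma<t}\bigl(H(s,t)-H(t,s)\bigr)\,ds\,dt$$
is bounded, and
$$W'(\sigma)=g'(\sigma)+f'(\sigma)+\int\bigl(H(\sigma,t)-H(t,\sigma)\bigr)dt=D(\sigma).$$
So $W$ is nondecreasing and has finite limits $W(\pm\infty)$.

Let $\sigma_k\to+\infty$. By the Arzelà–Ascoli theorem, a subsequence of the translates $(g,f)(\sigma_k+\cdot)$ converges locally uniformly. By the equations, the derivatives converge too, and the limit is a solution with the same bounds. By dominated convergence, its function $W$ is the constant $W(+\infty)$. Its function $D$ therefore vanishes, and the limit is $(1,1)$.

Thus $W(+\infty)$ is the value of the functional at the solution $(1,1)$. The same argument applies at $-\infty$. Hence $W(-\infty)=W(+\infty)$, and $D$ vanishes identically. ∎

*Proof of Theorem 8.* First assume (7), and take any limit given by Lemma 10. Here $h=0$, and (7) gives $u(x)+v(x)\le x/\eta$ for $x>1$. So $f$ and $g$ are bounded away from zero near $-\infty$. By Lemma 11 and continuity, they are bounded away from zero on $\mathbb R$. Lemma 12 gives $u(x)=x$ and $v(y)=y$. As this applies to every subsequence, the theorem holds under (7).

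It remains to show that every subsequence has a further subsequence satisfying (7). Pass to one along which $Z$ has a global limit $w$. For this limit, Lemma 11 gives $u(x)+v(x)=O(x)$ as $x\to0$. Since $\varphi_h(\gamma)\sim1/\gamma$ at zero, there is $\eta\in(0,1/4)$ with $xw(x,x)\ge2\eta$ on $(0,1/2]$. For each instance, let
$$\sigma=\sup\{x\in(0,1/2]:\ xZ(x,x)<\eta\}.$$
This set is nonempty because $Z$ takes finitely many values. Local uniform convergence to $w$ gives $\sigma\to0$.

Suppose that $\sigma/\delta\to\infty$ along a subsequence. By its definition, the scale $\sigma$ satisfies (7). The first part of the proof then shows that $xZ(x,x)\to1/2$ uniformly on $[\sigma/2,\sigma]$, which contradicts the definition of $\sigma$. Therefore $\sigma=O(\delta)=o(\tau)$, and the scale $\tau$ satisfies (7). ∎

## 6 Effect on the Cost Matrix Properties

We now prove Theorem 1. By Lemma 3, it suffices to do so along a deterministic regular sequence with $\delta=e^{-L}$. Indeed, convergence along every sequence chosen from the sets of that lemma is uniform convergence on these sets, and $\eta$ is arbitrary.

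Let $\tau\to0$ with $\tau/\delta\to\infty$. By Theorem 8 and Lemma 7, $X^\tau(x,y)$ converges with all moments to an exponential variable of rate $x+y$. Its values at two distinct points are asymptotically independent. Computing means and variances by bounded convergence, we get, for every compact $\mathcal K\subset(0,\infty)^2$,
$$\iint_{\mathcal K}(X^\tau)^2\to\iint_{\mathcal K}\frac2{(x+y)^2},\qquad\iint_{\mathcal K}\mathbf 1_{X^\tau>1}\to\iint_{\mathcal K}e^{-x-y}\tag{12}$$
in mean square.

### 6.1 Coefficient of Variation

Let $S=(0,1]^2\setminus(0,1/e]^2$, and let $T_q=\iint_S(X^\tau)^2$ with $\tau=e^{-q}$, $q\in\mathbb N$. A change of variables gives
$$1+\mathrm{CV}^2=\sum_{0\le q<L}T_q+R,\qquad0\le R\le\iint_{(0,1]^2}(X^\delta)^2.$$
By Lemma 4, $\mathbb E(X^\tau)^2\le2(Z^\tau)^2+Z^\tau$. The function $\Gamma^2$ is integrable on $S$, and $\Gamma\cdot\min(x,y)^{-1/2}$ is integrable on $(0,1]^2$. Lemma 9 therefore gives $\mathbb ET_q\le C$ and $\mathbb ER\le C$.

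The same domination extends the first limit in (12) to $S$, with convergence in mean. The limit is
$$\iint_S\frac2{(x+y)^2}=4\int_{1/e}^1\int_0^x\frac{dy\,dx}{(x+y)^2}=2.$$
Hence $\mathbb E|T_q-2|\to0$ whenever $q\to\infty$ and $L-q\to\infty$. This convergence is thus uniform over $\sqrt L\le q\le L-\sqrt L$, and the other terms contribute $O(\sqrt L)$. We obtain $\mathbb E|\mathrm{CV}^2-2L|=o(L)$, which proves the first statement.

### 6.2 Proportion of Large Costs

With $\tau=1/t$, we have $t^2\pi(t)=\iint\mathbf 1_{X^\tau>1}$. For $t\ge3$, Lemmas 4 and 9 give $\mathbb P(X^\tau(x,y)>1)\le C\min(1,\Gamma(x,y)^3)$, which is integrable on $(0,\infty)^2$. If $t\to\infty$ and $t\delta\to0$, then (12) yields
$$t^2\pi(t)\to\int_0^\infty\!\!\int_0^\infty e^{-x-y}\,dx\,dy=1\quad\text{in mean}.$$

Suppose now that $t\delta\to\infty$. Lemma 4, with $d=2$ and $d=3$, gives
$$t^2\,\mathbb E\pi(t)\le C\iint\min\left((Z^\delta)^2,\ \frac{(Z^\delta)^3}{t\delta}\right).$$
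By Lemma 9, the integrand tends to zero pointwise. It is dominated by $C\Gamma\cdot\min(x,y)^{-1/2}$ on the unit square and by $C\Gamma^3$ outside it. The integral thus tends to zero, which proves the second statement.

### 6.3 Individual Costs

Let $\tau=i/n+j/m$, so that $(im+jn)/N=\tau/\rho$. We may assume that $(i/(\tau n),j/(\tau m))$ converges to a point $(x,y)$, with $x+y=1$. If $x,y>0$, Theorem 8 and Lemma 7 give the result.

Otherwise, by symmetry, $x=0$. Fix $\varepsilon\in(0,1)$ and $t>0$. Put $i'=\lceil\varepsilon\tau n\rceil$, $j'=\lceil\varepsilon\tau m\rceil$ and $\ell=\lceil t\rho/\tau\rceil$. By Theorem 8 and Lemma 7,
$$p_{(i',j)}(\ell)\to e^{-(1+\varepsilon)t},\qquad p_{(i',j')}(\ell)\to e^{-2\varepsilon t}.$$
Eventually $i<i'$ and $j'<j$. Lemma 5 then gives $p_{(i,j)}(\ell)\ge p_{(i',j)}(\ell)$, while Lemma 6 and (1) give
$$p_{(i,j)}(\ell)\,p_{(i',j')}(\ell)\le p_{(i',j)}(\ell)+o(1).$$
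All limit points of $p_{(i,j)}(\ell)$ therefore lie between $e^{-(1+\varepsilon)t}$ and $e^{-(1-\varepsilon)t}$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## 7 Conclusion

When $N\ge nm$ and $L$ is large, drawing uniform sums and then a uniform table produces an inverse-square tail, cut off at about $e^L$ times the mean cost. The CV is close to $\sqrt{2L}$. A simulation that increases both dimensions of unconstrained instances therefore also increases their heterogeneity. Bounding the sums with a small parameter $\lambda$ changes the CV to first order only when $1/\lambda$ is below $\ln\min(n,m)$. To this order, bounding one of the two vectors is as effective as bounding both.

For $20\times10$ matrices with $N=4000$, $\lambda_r=\lambda_c=0$ and nonzero costs, a mean CV of $2.1$ is reported in [1, Table 2]. Subtracting one from each cost gives our model with $N=3800$, so the leading term predicts $0.95\sqrt{2\ln10}\approx2.04$. Theorem 1 gives no error bound at this size, and the agreement may be partly accidental.

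We leave open the second-order term of the CV, its behaviour when $L$ stays bounded, and the effect of bounds on individual costs.

## A Notation

| Symbol | Definition |
|---|---|
| $n,\ m$ | Numbers of tasks and machines |
| $N,\ \rho$ | Total cost and mean cost |
| $\bar\mu,\ \bar\nu$ | Row and column sums, in nonincreasing order |
| $r,\ c$ | The same sums, as functions on $(0,1]$ with mean one |
| $L$ | $\min(\ln n,\ln m,1/\lambda_r,1/\lambda_c)$ |
| $\delta$ | Cutoff scale, equal to $e^{-L}$ for the generator |
| $\pi(t)$ | Proportion of costs larger than $t\rho$ |
| $z(\xi),\ p_\xi$ | Mean and tail function of the cost in cell $\xi$ |
| $X^\tau,\ Z^\tau$ | Matrix rescaled at scale $\tau$, and its mean |
| $\Gamma$ | Upper envelope for $Z^\tau$, up to a constant |
| $\varphi_h(\gamma)$ | Mean of the limit law of rate $\gamma$ |
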